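# The Price of Corrupted Seasons in Autobidding Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Lu and Zhou (2023) study an advertiser who tunes platform levers under bandit feedback and long-term constraints, and ask whether one algorithm can be optimal in many input worlds. We show that the optimal guarantees cannot be combined when two of their worlds occur together and the corruption reacts to past play. Suppose an algorithm has regret at most $R$ over $T$ periods in the stochastic world. Then on some $q$-periodic input with $\delta$ adaptively corrupted periods, its regret is at least a constant times
$$\min\Big\{T,\ \sqrt{qT}+\delta+(\delta^2qT/R)^{1/3}+\delta q/R\Big\}.$$
This holds with one lever and affine conversions, even if $q$ and $\delta$ are known. In particular, $\tilde O(\sqrt T)$ stochastic regret and a periodic guarantee $B+\tilde O(\delta)$ force $B=\tilde\Omega(\min\{T,q\sqrt T\})$. For $\sqrt T\le R\le\sqrt{qT}$, we match the bound up to logarithmic factors, for Lipschitz concave conversions and constraints with any fixed number of levers and constraints. Our algorithm knows $q$ and a safe action with its margin, but neither the world nor $\delta$. It is not computationally efficient. Under oblivious corruption, the same algorithm avoids the last two terms.

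## 1. Introduction

An advertiser on an autobidding platform sets a few levers, such as a budget and a target return on investment, and later reads off her conversions. Liang, Lu and Zhou [1] model this as bandit concave optimization with long-term constraints. They seek one algorithm that does well in five input worlds without being told which it faces.

For the stochastic, $\delta$-corrupted and $q$-periodic worlds, they state regret bounds of order $T^{3/4}$, $T^{3/4}+\delta$ and $T^{3/4}+q\sqrt T$. They compare these with the lower bounds $\sqrt T$, $\sqrt T+\delta$ and $\sqrt{qT}$, and leave simultaneous optimality open. Two features of ad procurement limit how far such guarantees can go.

**Seasonality is costly to detect.** A lever setting that is poor on average may be excellent at certain hours. The advertiser can find out only by trying it, and these trials are wasted if the market is stationary. A strong stochastic guarantee leaves her few of them.

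**Worlds overlap.** The analysis in [1] treats one world at a time. Click fraud, which motivates the corrupted world there, also occurs in seasonal markets. Moreover, a competitor can time it using what the advertiser has already done and seen.

We therefore ask: *how much regret must an algorithm that is good in the stochastic world suffer when a seasonal market is also corrupted?* Our contributions are as follows.

**1. A lower bound in which the two worlds interact (Section 3).** We construct an adversary who makes a seasonal market look exactly stationary. The number of corruptions it uses can be polynomially smaller than the regret it causes. For example, take $q=T^{2/3}$ and $\delta=T^{5/6}$. Seasonality alone and corruption alone each cost $\tilde\Theta(T^{5/6})$. Together they force *linear* regret on every algorithm with $O(\sqrt T)$ stochastic regret. We also show that the term $q\sqrt T$ cannot be improved in a guarantee that degrades additively under adaptive corruption, if the stochastic regret is to be optimal.

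**2. A matching algorithm for concave problems with constraints (Sections 4 and 5).** Given $q$, one algorithm attains every entry of Table 1 and satisfies the constraints on every sample path. The lower bound is therefore tight, and adaptive corruption is polynomially more harmful than oblivious corruption.

| | No corruption | $\delta$ oblivious | $\delta$ adaptive |
|---|---|---|---|
| Stochastic | $\sqrt T$ | $\sqrt T+\delta$ | $\sqrt T+\delta$ |
| Periodic | $\sqrt{qT}$ | $\sqrt{qT}+\delta$ | $\sqrt{qT}+\delta+\delta^{2/3}(q\sqrt T)^{1/3}+\delta q/\sqrt T$ |

*Table 1. Optimal regret, capped at $T$ and up to logarithmic factors, among algorithms that know $q$ and have stochastic regret $\tilde O(\sqrt T)$.*

### 1.1 Related works

**Many worlds.** Balseiro, Lu and Mirrokni [2] gave many-worlds guarantees when each input is seen before the decision, and [1] moved to bandit feedback. We use the model of [1] but none of its upper bounds. Its periodic proof carries a term proportional to the summed total variation between the input distributions and their average. That term can be linear in $T$ and does not appear in the stated bound.

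**Periodic and corrupted bandits.** Periodic bandits are studied in [3, 4]. Our adaptive adversary follows Lykouris, Mirrokni and Paes Leme [5] in seeing the past but not the current action. An adversarial bandit algorithm run separately in each phase has regret $\tilde O(\sqrt{qT}+\delta)$ against this adversary. Our extra terms thus come entirely from also requiring a good stochastic guarantee.

**Model selection.** The closest regret lower bounds are those of Marinov and Zimmert [6], following Lattimore [7]. They prove trade-offs between regret $R$ on a small policy class and regret $T\log|\Pi|/R$ on a large class $\Pi$. Their constructions use adaptively chosen contexts or specially designed classes.

Here the context is the calendar, and the large class consists of all periodic policies. Without adaptive corruption there is no trade-off, and we determine how one emerges as $\delta$ grows. For finitely many arms and no constraints, the upper bound in [6] gives $\tilde O(qT/R+\delta)$. Ours is polynomially smaller when $R$ and $\delta$ are polynomially below $\sqrt{qT}$ and $qT/R$, respectively, and $q\le R$.

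**Robust testing.** Narayanan [8] and Canonne et al. [9] determine the sample complexity of Gaussian mean testing under contamination, and [9] separates adaptive from oblivious contamination. Their adaptive adversary anti-correlates its points with the clean sample. The same effect underlies our exponent $2/3$, and similar rates arise in tolerant testing [10]. That adversary sees the entire sample. Ours acts online, does not know which periods will be informative, and faces a learner who chooses where to sample.

**Borrowed tools.** We use the convex bandit algorithm of [11], the primal–dual scheme and hard stop found in [1, 12], inverse-gap exploration [13], and the volume-doubling construction of barycentric spanners [14]. Testing a larger model with fewer samples than are needed to learn it appears in [15], and a Huber-type collision statistic appears in [16]. Hazan and Li [17] also control a convex function through its values on a grid.

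**Notation.** We write $x^+=\max\{x,0\}$. In upper bounds, $O(\cdot)$ hides constants that depend on the parameters $d,K,L,D,\beta$ below, and $\tilde O(\cdot)$ also hides powers of $\log T$.

## 2. Autobidding in overlapping worlds

### 2.1 Lever decisions with long-term constraints

Lever decisions lie in a convex body $\mathcal X\subset\mathbb R^d$ of diameter $D$. A pair $(f,g)$ is *admissible* if:

- $f:\mathcal X\to[0,1]$ and $g_1,\dots,g_K:\mathcal X\to[-1,1]$ are concave and $L$-Lipschitz;
- $g_k(x_{\rm safe})\ge\beta$ for all $k$.

Here $K\ge1$, and the safe action $x_{\rm safe}$ and margin $\beta\in(0,1]$ are known. In period $t$ the advertiser chooses $x_t$ and observes only $f_t(x_t)$ and $g_t(x_t)$.

### 2.2 Input models

Clean admissible pairs are drawn independently from $\mathcal P_1,\dots,\mathcal P_T$.

**Stochastic.** All $\mathcal P_t$ are equal.

**Periodic.** $\mathcal P_t$ depends only on the phase $j(t)=t\bmod q$. As in [1], $q$ divides $T$ and $T\ge2q$.

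In either world, at most $\delta\le T$ of the pairs may be replaced by other admissible pairs, in one of two ways.

**Oblivious corruption.** The corrupted periods and their distributions are fixed in advance, and all draws remain independent. Applied to the stochastic world, this is the corrupted world of [1].

**Adaptive corruption.** Before each period, a randomized adversary who has seen the past decisions and outcomes chooses whether and how to replace the pair. It sees neither $x_t$ nor the current and future clean draws. This includes oblivious corruption as a special case.

### 2.3 Regret

Regret is $\mathrm{OPT}-\mathbb E\sum_tf_t(x_t)$, where
$$\mathrm{OPT}=\max\Big\{\sum_t\mathbb E_{\mathcal P_t}f(x_t)\ :\ x_1,\dots,x_T\in\mathcal X,\ \sum_t\mathbb E_{\mathcal P_t}g(x_t)\ge0\Big\}.$$
We compute OPT from the clean distributions, whereas [1] uses the corrupted ones. Our hard instances never corrupt the constraint, so on them the two benchmarks differ by at most $\delta$. Throughout,
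$$\Psi=\sqrt{qT}+\delta+(\delta^2qT/R)^{1/3}+\delta q/R .$$

## 3. A lower bound for corrupted seasons

**Theorem 3.1 (Hiding the seasons).** *Let $\mathcal X=[0,1]$, let the only constraint be the budget $g(x)=\frac12-x$, and let conversions be affine. There is a universal $c>0$ such that the following holds for every algorithm, even one that knows $T,q,\delta$ and ignores the constraint.*

*(i) Its regret is at least $c(\sqrt{qT}+\delta)$ on some periodic input with at most $\delta$ oblivious corruptions.*

*(ii) If its regret is at most $R\ge1$ on every uncorrupted stochastic input, then its regret is at least $c\min\{T,\Psi\}$ on some periodic input with at most $\delta$ adaptive corruptions.*

**Corollary 3.2 (Additive guarantees).** *Suppose the algorithm in (ii) has regret at most $B+C\delta$, with $C\ge1$, for every $\delta$ and every periodic input with at most $\delta$ adaptive corruptions. Then $B=\Omega(\min\{T,\,qT/(C^2R)\})$.*

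*Proof idea.* Each phase has a hidden sign that determines whether spending in it gains or loses order $\Delta$. Erasing these signs would take order $\Delta T$ corruptions, as many as the regret they cause. The adversary instead cancels only the advertiser's *posterior mean* of the current sign. This makes her observations exactly stationary in law.

The stochastic guarantee then limits her to $O(R/(\Delta q))$ informative observations per phase. Hence the posterior means stay small, and cancelling them stays cheap. The full proofs are in Appendix A.

## 4. An algorithm that audits for seasonality

Define $K+1$ concave, $L$-Lipschitz objectives with values in $[-1,1]$:
$$h_t^0=\frac{\beta f_t}{1+\beta},\qquad h_t^k=\frac{\beta f_t+g_{k,t}}{1+\beta}\quad(1\le k\le K).$$
Let $\mu_j$ be the clean mean of the vector $h_t$ in phase $j$. In the stochastic world we write $\mu$. Put
$$V=\max_{x_1,\dots,x_q}\ \min_k\ \frac1q\sum_j\mu_j^k(x_j).$$
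Below, $w$ always denotes a probability vector on $\{0,\dots,K\}$. For every $w$,
$$V\le\frac1q\sum_j\max_x\,w\cdot\mu_j(x).\tag{1}$$

The *deficit* of a run of consecutive periods is the maximum, over $k$ and $m\ge0$, of $mV$ minus the sum of $h_t^k(x_t)$ over its first $m$ periods. Deficits are subadditive over consecutive runs.

The algorithm keeps an allowance $\Gamma$ for deficit and works with blocks of length $n$. Set
$$\eta=\Gamma/n,\qquad \chi=6(K+1),\qquad \varepsilon=1/(6\chi),\qquad A=60\chi^2,\qquad \iota=\lceil100\log T\rceil .$$
It has four components.

**1. A primal–dual base learner.** For $r\in\{1,q\}$, Base$(r)$ splits time into cycles of $r$ periods. It holds $w$ fixed within a cycle and updates it by Hedge, using the cycle's total outcome as the loss vector. Each of the $r$ positions in a cycle has its own copy of the algorithm of [11], with horizon $T/r$ and rewards $w\cdot h_t$.

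**2. Probes that find affordable exploration rates.** Probe$(y,\pi)$ runs a fresh Base$(1)$ for $n$ periods. In each period it draws $I_t\sim\mathrm{Bernoulli}(\pi)$. It plays $y$ if $I_t=1$ and the learner's proposal otherwise. The observed outcome is always passed to the learner, which thereby compensates for the effect of $y$ on the constraints.

Given a reference value $v$, the probe *aborts* as soon as, after some number $m$ of its periods,
$$\min_k\sum_t h_t^k(x_t)<mv-2\Gamma .$$
Otherwise it *completes*.

**3. A robust test for seasonality.** Fix a completed probe with $\pi>0$ and a coordinate $k$, and put $s=\eta/\pi$. Let $a$ be $\frac1{n\pi}\sum_tI_th_t^k(y)$, clipped to $[-1,1]$ and rounded to a multiple of $1/T$. If $n<2q$, the test accepts. Otherwise use the first $\ell q$ periods, where $\ell=\lfloor n/q\rfloor$, and set
$$\nu=\ell\pi,\qquad b_0=\iota(\sqrt\nu+1),\qquad b=8b_0+\nu s,\qquad \Lambda=\iota(\nu\sqrt q+b_0^2),$$
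$$\xi_t=\tfrac12I_t\big(h_t^k(y)-a\big),\qquad S_j=\sum_{t:j(t)=j}\xi_t,\qquad \psi(x)=\min\{x^2,b|x|\}.$$
For a sufficiently large constant $C_1$, the test accepts if
$$W:=\sum_j\psi(S_j)-\sum_t\xi_t^2\ \le\ C_1(\Lambda+b\pi\Gamma).$$

**4. A certificate of near-optimality.** Consider a finite set $Y\subset\mathcal X$ with scales $s(y)$ and estimates $a(y)\in[-1,1]^{K+1}$. It *certifies* a number $v'$ if there is a $w$ such that every concave $h:\mathcal X\to[-1,1]$ satisfies
$$\sup h\le v'+A\Big(\eta+\max_{y\in Y}\big(|h(y)-w\cdot a(y)|-2\varepsilon s(y)\big)^+\Big).\tag{2}$$
This condition depends only on observed data. It can therefore be used even if the adversary has influenced the choice of $Y$.

> **Algorithm 1.** Start with $\Gamma=\Gamma_0:=\lceil\max\{R,\,16E,\,C_0\iota\sqrt T\}\rceil$, where $E=\tilde O(\sqrt T)$ is from Lemma 5.3 and $C_0$ is a large constant.
>
> While $\Gamma\le\sqrt{qT}$, run the following *trial*. An *alarm* ends the trial and doubles $\Gamma$.
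>
> 1. Run Base$(1)$ for $\Gamma$ periods. Let $v$ be the smallest coordinate of its average outcome.
> 2. For epochs $n=2\Gamma,4\Gamma,\dots$:
>    - (a) Run a probe with $\pi=0$, and raise an alarm if it aborts. Let $\hat x$ be its average decision and $v'$ the smallest coordinate of its average outcome.
>    - (b) Build $Y$ from $\hat x$ by Lemma 5.5. To answer a query $y$, run Probe$(y,\pi)$ for $\pi=\frac12,\frac14,\dots$ until one completes, and return $s(y)=\eta/\pi$. Raise an alarm if all rates $\pi\ge\eta/(2\chi)$ abort.
>    - (c) For each $y\in Y$ and each $k$, compute $a^k(y)$ and run the test on the completed probe. Raise an alarm if a test rejects or $Y$ does not certify $v'$.
>    - (d) Set $v=v'$.
>
> Once $\Gamma>\sqrt{qT}$, run Base$(q)$ to the end.
>
> *Hard stop.* If after $t<T$ periods some $k$ has $\sum_{\tau\le t}g_{k,\tau}(x_\tau)-1+\beta(T-t-1)<0$, play $x_{\rm safe}$ from then on.

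## 5. Performance analysis

**Theorem 5.1 (Matching upper bound).** *Let $\sqrt T\le R\le\sqrt{qT}$. Algorithm 1 uses $q$ and $R$, but not the world, $\delta$ or the type of corruption. It satisfies $\sum_tg_t(x_t)\ge0$ on every sample path. Its regret is*

- *$\tilde O(R+\delta)$ in the stochastic world, under either type of corruption;*
- *$\tilde O(\sqrt{qT}+\delta)$ in the periodic world under oblivious corruption;*
- *$\tilde O(\Psi)$ in the periodic world under adaptive corruption.*

Since $\min\{T,\Psi\}=O(qT/R+\delta)$ in this range, Corollary 3.2 is also tight up to logarithmic factors when $C=\tilde O(1)$.

The proof, in Appendix B, shows that an epoch without an alarm bounds the deficit of the next epoch. It also shows that in the stochastic world, alarms cease once $\Gamma$ exceeds a constant multiple of $\delta$. We use the following lemmas. Probabilities for a probe are conditional on the history at its start.

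**Reducing regret to deficit.**

**Lemma 5.2 (Hard stop).** *The constraints hold on every sample path. The regret is at most $2(\mathbb E\mathcal D+1)/\beta$, where $\mathcal D$ is the deficit of the whole run without the hard stop.*

In the stochastic world, define $V_{y,\pi}=\max_x\min_k\,[\pi\mu^k(y)+(1-\pi)\mu^k(x)]$. By concavity, $V_{y,0}=V$.

**Lemma 5.3 (Base learner).** *(i) In the periodic world, Base$(q)$ has expected deficit at most $\tilde O(\sqrt{qT})+2\delta$.*

*(ii) There is $E=\tilde O(\sqrt T)$ such that, in the stochastic world, each probe satisfies the following with probability $1-O(1/T)$. For all $k$ and all prefix lengths $m$, with $\bar x$ the average of the first $m$ proposals,*
$$mV_{y,\pi}-E-2\delta\ \le\ \sum_{t\le m}h_t^k(x_t)\ \le\ m\big[\pi\mu^k(y)+(1-\pi)\mu^k(\bar x)\big]+E+2\delta .$$
*This also applies to Step 1, with $\pi=0$.*

**Finding informative levers.** With constraints, the cost of exploring $y$ depends on how well other decisions can compensate for it. The next lemma shows that one convex function describes this cost.

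**Lemma 5.4 (Cost of exploration).** *In the stochastic world, for $0<\eta\le\frac12$, there is $w^*$ such that $G=V+2\eta-w^*\cdot\mu$ takes values in $[\eta,3]$ and, for all $y$ and $\pi$:*

*(i) $V-V_{y,\pi}\ge\pi G(y)-2\eta$;*

*(ii) $V-V_{y,\pi}\le\eta$ whenever $\pi\le\eta/(2(K+1)G(y))$.*

**Lemma 5.5 (Few levers suffice).** *Given $\hat x\in\mathcal X$ and $\eta\in[1/T,\frac12]$, there is a procedure that queries values $s(y)$ on a set $Y$ of $O(\log^2T)$ points, whatever the answers, and has the following property. Suppose $G\ge0$ is convex and $L$-Lipschitz, $G(\hat x)\le3\eta$, and $G/\chi\le s\le\chi G$ on $Y$. Then for every $u\in[\eta,5]$ and every convex $\varphi$,*
$$|\varphi-G|\le\tfrac12(G+u)\ \text{ on }Y\quad\Longrightarrow\quad\varphi\ge-30\chi^2u\ \text{ on }\mathcal X .$$

**Bounding undetected seasonality.** Let $\Psi_*=\Psi$ under adaptive corruption and $\Psi_*=\sqrt{qT}+\delta$ under oblivious corruption.

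**Lemma 5.6 (The test).** *Let $\Gamma_0\le\Gamma\le\sqrt{qT}$, $2\Gamma\le n\le T$ and $\eta/(2\chi)\le\pi\le\frac12$. Outside an event of probability $O(1/T)$, a completed probe satisfies the following for each $k$.*

*(i) In the stochastic world, $|a-\mu^k(y)|\le\varepsilon s/2+4\delta/n$. If also $\delta\le\Gamma$, the test accepts.*

*(ii) In the periodic world, if the test accepts, then*
$$\frac1q\sum_j\big(|\mu_j^k(y)-a|-2\varepsilon s\big)^+=\tilde O(\Psi_*/n).$$

## 6. Additional discussions

**Scope.** Theorem 3.1 concerns worlds that overlap. It does not say that the five separate worlds of [1] are incompatible. Indeed, Theorem 5.1 is simultaneously optimal in three of them when $q$ is given. The lower bound also applies when $q$ is unknown, but we do not prove that it is tight in that case. We make no claim about the ergodic or adversarial worlds. The constants in Theorem 5.1 are at least exponential in $d$.

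**Other applications.** The attack needs neither constraints nor a continuous lever. Its analysis applies unchanged to a two-armed bandit in which one arm has a known reward and $q$ contexts arrive in a fixed cycle. Choosing between a context-free and a contextual model can thus be free under oblivious corruption and polynomially costly under adaptive corruption.

---

# Appendices

## A. Proofs for Section 3

### A.1 Proof of Theorem 3.1

**Instances.** Fix $0<\Delta\le\frac19$. Let
$$f_t(x)=z_t+\zeta_tx/4,$$
where $\zeta_t\in\{\pm1\}$ and $z_t$ is independent and uniform on $[\frac14,\frac34]$.

Given $x_t=x$, the observation lies in $[\frac14+\frac x4,\frac34-\frac x4]$ with probability $1-x$, and its density there does not depend on $\zeta_t$. Otherwise the observation determines $\zeta_t$, and we call the period *revealing*. Let $N_j$ count the revealing periods in phase $j$.

In the *null* instance, which is stochastic, $\mathbb E\zeta_t=-\Delta$. Here $\mathrm{OPT}=T/2$, and the regret equals
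$$\frac\Delta4\,\mathbb E\sum_tx_t=\frac\Delta4\sum_j\mathbb EN_j.\tag{3}$$

In the periodic instance $\sigma\in\{\pm1\}^q$, we set $\mathbb E\zeta_t=-\Delta+2\Delta\sigma_{j(t)}$. Draw $\sigma$ uniformly. It is feasible to play $\frac12$ in the phases with $\sigma_j=1$ and $0$ elsewhere, so
$$\mathbb E_\sigma\mathrm{OPT}\ge T/2+\Delta T/16.\tag{4}$$

**The attack.** Let $m_j$ be the current posterior mean of $\sigma_j$ given the past decisions and observations, and write $m=m_{j(t)}$. Ignore the corruption budget for now. The adversary corrupts period $t$ with probability
$$\rho=\frac{2\Delta|m|}{1-\Delta\,\mathrm{sgn}(m)+2\Delta|m|}\le3\Delta|m|,$$
and in that case sets $\zeta_t=-\mathrm{sgn}(m)$. The posterior is computed recursively under this rule. Since $\rho\,(\mathrm{sgn}(m)-\Delta)=2\Delta(1-\rho)m$,
$$\mathbb E[\zeta_t\mid\sigma,\text{past}]=-\Delta+2\Delta(1-\rho)(\sigma_{j(t)}-m).\tag{5}$$
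Averaging over the posterior gives exactly $-\Delta$. Conditioning also on the algorithm's random seed does not change the posterior. By induction on $t$, the decisions and observations therefore have *the same joint law as in the null instance*.

**The posterior moves slowly.** With or without the attack, the likelihood of observation $t$ involves $\sigma$ only through $\sigma_{j(t)}$. The posterior is thus a product measure, and $m_j$ changes only in revealing periods of phase $j$. If $\zeta$ is revealed, Bayes' rule gives the increment
$$\frac{2\zeta\Delta(1-\rho)(1-m^2)}{1-\zeta\Delta}\ \text{ with the attack},\qquad\frac{2\zeta\Delta(1-m^2)}{1+\zeta\Delta(2m-1)}\ \text{ without it}.$$
Both are at most $3\Delta$ in absolute value. As $m_j$ is a martingale started at $0$, at every time
$$\mathbb Em_j^2\le9\Delta^2\,\mathbb EN_j,\qquad\mathbb E|m_j|\le3\Delta\min\big\{\sqrt{\mathbb EN_j},\ \mathbb EN_j\big\}.\tag{6}$$

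**Part (i).** Without the attack, the conditional expected conversion in a period is at most
$$\tfrac12+\tfrac\Delta4(2m-1)^+\le\tfrac12+\tfrac\Delta4m^2 .$$
Take $\Delta=\frac19\sqrt{q/T}$. Since $N_j\le T/q$, (6) gives $\mathbb Em^2\le\frac19$. By (4), the regret averaged over $\sigma$ is at least $\Delta T(\frac1{16}-\frac1{36})\ge\sqrt{qT}/288$.

Separately, replacing $f\equiv1$ by $f\equiv0$ in $\delta$ periods causes regret $\delta$. The larger of these two bounds proves (i).

**Part (ii).** By (i), we may assume $\delta\ge1$. Under the attack, the expected total conversion is at most $T/2$, as in the null instance. Likewise, (3) gives $\sum_j\mathbb EN_j\le4R/\Delta$. By (6) and Jensen's inequality, the number $J$ of corruptions satisfies
$$\mathbb EJ\le9\Delta^2T\min\Big\{\sqrt{\frac{4R}{\Delta q}},\ \frac{4R}{\Delta q}\Big\}=\min\Big\{18\,T\Delta^{3/2}\sqrt{R/q},\ \ 36\,T\Delta R/q\Big\}.$$
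Choose $\Delta$ by
$$\Delta T=\min\Big\{\frac T9,\ \max\Big\{\frac{(\delta^2qT/R)^{1/3}}{110},\ \frac{\delta q}{2304R}\Big\}\Big\}.$$
Then $\mathbb EJ\le\delta/64$, so $\Pr(J\ge\delta)\le\frac1{64}$.

The actual adversary stops after its $\delta$th corruption. Couple the stopped and unstopped attacks until that time. Afterwards, the conditional mean of $\zeta_t$ has absolute value at most $3\Delta$ in the stopped run, and at most $5\Delta$ in the other by (5). Stopping therefore raises the expected conversion by at most $\frac{8\Delta}4\cdot\frac T{64}=\frac{\Delta T}{32}$.

By (4), the average regret is at least $\Delta T/32$, so some $\sigma$ has at least this regret. Together with (i), this proves (ii). ∎

### A.2 Proof of Corollary 3.2

Let $M=\min\{T,\ c^2qT/(16C^2R)\}$.

If $cM\ge4C$, choose an integer $\delta\in[\frac{cM}{4C},\frac{cM}{2C}]$. Then $\delta^2qT/R\ge M^3$, so Theorem 3.1(ii) gives $B\ge cM-C\delta\ge cM/2$.

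If $cM<4C$, then $M^3<qT/R\le qT$. Theorem 3.1(i) with $\delta=0$ gives $B\ge c\sqrt{qT}\ge cM$. ∎

## B. Proofs for Section 5

### B.1 Proof of Lemma 5.2

The inequality $\sum_{\tau\le t}g_{k,\tau}(x_\tau)+\beta(T-t)\ge0$ holds at $t=0$. It is preserved by every period that passes the hard-stop check and by every safe period. At $t=T$ it gives feasibility.

Averaging an optimal sequence within each phase shows that $(1+\beta)TV\ge\beta\,\mathrm{OPT}$. Suppose constraint $k$ triggers the stop after $t$ periods. Then $\sum_{\tau\le t}g_{k,\tau}(x_\tau)<2-\beta(T-t)$. Using the objective $h^k$ and $\mathrm{OPT}\le T$,
$$\beta\sum_{\tau\le t}f_\tau(x_\tau)\ge(1+\beta)(tV-\mathcal D)-2+\beta(T-t)\ge\beta\,\mathrm{OPT}-2\mathcal D-2 .$$
Later conversions are nonnegative. If there is no stop, use $h^0$ instead. ∎

### B.2 Proof of Lemma 5.3

Let $x_1^*,\dots,x_r^*$ attain the max–min value of the input to Base$(r)$, and let $w_t$ be the weights in force in period $t$. Over any number of complete cycles,
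$$\min_k\sum_th_t^k(x_t)\ \ge\ \sum_tw_t\cdot h_t(x_t)-O(\sqrt{rT})\ \ge\ \sum_tw_t\cdot h_t(x^*_{j(t)})-O(\sqrt{rT})-\sum_{j=1}^r\mathrm{Reg}_j .$$
The first inequality is the Hedge bound for at most $T/r$ rounds with losses of size $r$. In the second, $\mathrm{Reg}_j$ is the largest prefix regret of copy $j$. By Lemma C.1, it is $\tilde O(\sqrt{T/r})$ with probability $1-r/T$, and hence also in expectation.

Replacing $h_t$ by the clean draw in the comparator sum costs at most $2\delta$. Replacing the clean draw by its mean costs the maximum of a martingale with bounded increments. That maximum is $\tilde O(\sqrt T)$ in expectation and with probability $1-1/T$. Since $w_t$ is constant within a cycle, each cycle then contributes at least $r$ times the max–min value. An incomplete cycle costs at most $2r$. This proves (i).

In a probe, Base$(1)$ faces the concave functions $x\mapsto I_th_t(y)+(1-I_t)h_t(x)$. Their clean mean has max–min value $V_{y,\pi}$, so the same argument gives the lower bound in (ii). For the upper bound, pass to the clean draws, apply the maximal Azuma inequality at the proposals, and use Jensen's inequality. ∎

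### B.3 Proof of Lemma 5.4

Let $F(w)=\max_xw\cdot\mu(x)$, which is convex. The minimax theorem gives $V=\min_wF(w)$, attained at some $w_0$, and
$$V-V_{y,\pi}=\max_w\big[\pi(V-w\cdot\mu(y))-(1-\pi)(F(w)-V)\big].\tag{7}$$
Let $w^*$ be the centroid of $\mathcal W=\{w:F(w)\le V+\eta\}$. Then $\eta\le G\le3$, and taking $w=w^*$ in (7) gives (i).

For (ii), the affine function $\alpha(w)=V+2\eta-w\cdot\mu(y)$ is nonnegative on $\mathcal W$. By Lemma C.2, $\alpha\le(K+1)G(y)$ on $\mathcal W$. So the bracket in (7) is at most $\eta/2$ there.

For $w\notin\mathcal W$, put $\theta=(F(w)-V)/\eta>1$. By convexity, $w'=w_0+(w-w_0)/\theta$ lies in $\mathcal W$. Hence
$$\alpha(w)=\theta\alpha(w')-(\theta-1)\alpha(w_0)\le\theta(K+1)G(y).$$
Since $\pi\le\frac12$, the bracket is at most $\theta\eta/2-\theta\eta/2=0$. ∎

### B.4 Proof of Lemma 5.5

Let $M=5\chi^2$. We run the following procedure for each $u=2^i\eta\le10$, $i\ge0$, and prove $\varphi\ge-3Mu$ for these values. Rounding a general $u$ upward then loses a factor of two.

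**Procedure.** Maintain a simplex $\Sigma=\mathrm{conv}(\hat x,p_1,\dots,p_d)\subset\mathcal X$. Use coordinates with origin $\hat x$ and basis $p_i-\hat x$, and let $|\cdot|$ be the sup norm in these coordinates. Start from a simplex of this form with maximum volume, shrunk toward $\hat x$ by the factor $\min\{1,\eta/(LD)\}$.

Query all *grid points* $y\in\mathcal X$ with $|y|\le15M+3$, where a grid point has coordinates in $\frac1{dM}\mathbb Z$. These include the vertices of $\Sigma$. Earlier answers are reused. If one of these points has $s(y)\le5\chi u$ and $|y_i|\ge2$ for some $i$, replace $p_i$ by $y$ and repeat.

Each replacement at least doubles the volume. There are thus $O(\log T)$ rounds of $O(1)$ queries for each $u$.

At termination, $G\le Mu$ at the vertices of $\Sigma$. Also, every translate of $\theta\Sigma$ with $\theta\ge1/M$ contains a grid point, obtained by rounding up the coordinates of its corner.

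**Claim: $G(x)\le5Mu$ implies $|x|\le15M$.** Suppose not, and let $\tau=3/|x|<1/(5M)$. The set $\tau x+\Sigma/M$ lies in $\mathcal X$, and convexity gives $G\le3u+u+u$ on it. It contains a grid point $y$ with $2\le|y|\le4$. Then $s(y)\le5\chi u$, contradicting termination.

**Conclusion.** The hypothesis on $\varphi$ gives $\varphi\le2Mu$ at the vertices, and hence on $\Sigma$. It also gives $\varphi\ge(G-u)/2$ on $Y$.

Suppose $\varphi(x)<-3Mu$, and let $\tau=\min\{\frac12,(15M+2)/|x|\}$. The set $\tau x+(1-\tau)\Sigma$ contains a grid point $y\in Y$, and
$$\varphi(y)<2Mu(1-\tau)-3Mu\tau .$$

- If $\tau=\frac12$, then $\varphi(y)<-u/2$, a contradiction.
- Otherwise $|y|\ge15M+1$. The claim gives $G(y)>5Mu$, so $\varphi(y)\ge2Mu$, again a contradiction. ∎

### B.5 Proof of Lemma 5.6

For $C_0$ large enough, the assumptions give
$$n\pi\ge\pi\Gamma\ge\frac{\Gamma^2}{2\chi T}\ge\iota,\qquad\text{and, if }n\ge2q,\qquad\nu s=\ell\eta\ge\frac\Gamma{2q}.\tag{8}$$

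**Step 1: the estimate.** Let $J$ count the corrupted periods with $I_t=1$. Each corruption is chosen before $I_t$ is drawn, so an exponential supermartingale gives $\mathbb Ee^J\le e^{2\pi\delta}$. Thus $J\le2\pi\delta+\iota$ with probability at least $1-e^{-\iota}$.

In the stochastic world, Bernstein's inequality for the clean draws now gives
$$|a-\mu^k(y)|\le O\big(\sqrt{\iota/(n\pi)}\big)+4\delta/n.\tag{9}$$
Since $n\pi s^2=\Gamma s\ge\Gamma^2/T$, the first term is at most $\varepsilon s/2$ for large $C_0$. This is the first assertion of (i).

If $n<2q$, the test accepts, and (ii) holds because $2\le4q/n$. Assume from now on that $\ell\ge2$.

**Step 2: the statistic on independent data.** Define *reference draws* as follows.

- Under oblivious corruption, they are the actual draws, and we put $(\delta_o,\delta_a)=(\delta,0)$.
- Under adaptive corruption, they are the clean draws, and we put $(\delta_o,\delta_a)=(0,\delta)$.

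We generate the coins and reference draws for the whole block in advance, so nothing below is conditioned on completion.

Fix one of the $2T+1$ possible values of $a$. In this step, compute $\xi_t$ and $S_j$ from the reference draws, and call the resulting statistic $W^\circ$. The $\xi_t$ are independent, $|\xi_t|\le I_t$, and
$$\mathbb E\xi_t=\pi(e_{j(t)}+c_t),\qquad e_j=\tfrac12(\mu_j^k(y)-a),\qquad|c_t|\le1,\qquad\sum_t|c_t|\le\delta_o .$$
Write $\bar S_j=\mathbb ES_j$. We claim that, with probability $1-O(T^{-3})$,
$$\tfrac14\sum_j\psi(\bar S_j)-\pi^2\delta_o-O(\Lambda)\ \le\ W^\circ\ \le\ 2\sum_j\psi(\bar S_j)+O(\Lambda).\tag{10}$$

In the proof of this claim, sums over $t$ run over phase $j$. By Bernstein's inequality, outside probability $O(T^{-20})$, every phase has $|S_j-\bar S_j|\le b_0$ and $\sum_tI_t\le b_0^2$. Call this the good event.

*Phases with $|\bar S_j|>4b_0$.* On the good event, $|S_j|/|\bar S_j|\in[\frac34,\frac54]$ and $\sum_t\xi_t^2\le\psi(\bar S_j)/16$. Such a phase contributes between $\frac12\psi(\bar S_j)$ and $2\psi(\bar S_j)$ to $W^\circ$.

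*Phases with $|\bar S_j|\le4b_0$.* Here $\psi(\bar S_j)=\bar S_j^2$. On the good event, the contribution is $Q_j=\sum_{t\ne t'}\xi_t\xi_{t'}$, and $|Q_j|\le25b_0^2$. We have
$$\mathbb EQ_j=\bar S_j^2-\sum_t(\mathbb E\xi_t)^2,\qquad\sum_t(\mathbb E\xi_t)^2\le\bar S_j^2/\ell+\pi^2\sum_tc_t^2 .$$
Therefore $\frac12\bar S_j^2-\pi^2\sum_t|c_t|\le\mathbb EQ_j\le\bar S_j^2$. Expanding $Q_j$ in the centered variables and using $\mathrm{Var}\,\xi_t\le\pi$ gives
$$\mathrm{Var}\,Q_j\le4\pi\sum_t(\bar S_j-\mathbb E\xi_t)^2+2\nu^2\le4\nu\bar S_j^2+6\nu^2 .$$

Clip $Q_j$ to $[-25b_0^2,25b_0^2]$. This does not increase its variance, and it changes its mean by $O(T^{-18})$. Let $\sum'$ denote summation over these phases, which are independent. By Bernstein's inequality, the sum of the clipped variables deviates from its mean by at most
$$O\Big(\sqrt{\iota\big(\nu\textstyle\sum'\bar S_j^2+q\nu^2\big)}+\iota b_0^2\Big)\le\tfrac14\textstyle\sum'\bar S_j^2+O(\Lambda).$$
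This proves (10). A union bound makes it valid for the data-dependent value of $a$.

**Step 3: adaptive corruption.** The function $\psi$ is $2b$-Lipschitz. For a given $a$, each sampled corruption changes one $\xi_t$ by at most $1$, and so changes the statistic by at most $3b$. By Step 1 and (8),
$$|W-W^\circ|\le6b\pi(\delta_a+\Gamma).\tag{11}$$

**Step 4: acceptance in the stochastic world.** Treat the corruption as adaptive. Use (9), $q\nu\le n\pi$ and the inequality $\psi(x+x')\le4x^2+2b|x'|$ to get
$$\sum_j\psi(\bar S_j)=O(\iota\nu+b\pi\delta).$$
If $\delta\le\Gamma$, then (10) and (11) give $W=O(\Lambda+b\pi\Gamma)$. The test therefore accepts for large $C_1$, which completes (i).

**Step 5: what acceptance implies.** Put
$$B=\sqrt{qT}+(\delta_a^2qT/R)^{1/3},\qquad s'=\varepsilon s+B/n,\qquad\omega=\min\{b,\nu s'\},\qquad H=\ell\sum_j(|e_j|-s')^+ .$$
Since $\psi(x)\ge\omega(|x|-\nu s')^+$, we have $\sum_j\psi(\bar S_j)\ge\omega\pi(H-\delta_o)$. If the test accepts, (10) and (11) yield
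$$H\le\delta_o+O\Big(\frac\Lambda{\omega\pi}+\frac{\pi\delta_o}\omega+\frac b\omega(\Gamma+\delta_a)\Big).$$
We bound the three terms in turn.

*First term.* We have $\omega\pi\ge\varepsilon\nu\eta$ and $1/\eta\le\sqrt T$. By (8), $\nu\eta=\nu s\pi\ge1/(2q)$. Hence
$$\Lambda/(\omega\pi)=\tilde O\big(\sqrt q/\eta+1/(\nu\eta)\big)=\tilde O(\sqrt{qT}).$$

*Second term.* Since $B\ge q$, we have $\omega\ge\min\{1,\pi B/(2q)\}\ge\pi/2$. This term is at most $2\delta_o$.

*Third term.* By (8), $\nu s'\ge\varepsilon\Gamma/(2q)$ and $\nu s'^2\ge\varepsilon\Gamma B/(2qT)$. Thus
$$\frac b\omega\le1+\frac1\varepsilon+\frac{8\iota(\sqrt\nu+1)}{\nu s'}=\tilde O\Big(1+\sqrt{\frac{qT}{\Gamma B}}+\frac q\Gamma\Big).$$
Multiplied by $\Gamma$, this is $\tilde O(\sqrt{qT})$, because $\Gamma\le\sqrt{qT}\le B$. Multiplied by $\delta_a$, it is $\tilde O(\delta_a+B+\delta_aq/R)$, because $\Gamma\ge R$ and $B^3\ge\delta_a^2qT/R$.

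So $H=\tilde O(\Psi_*)$. The left side of (ii) is at most $(4H+2B)/n$, which finishes the proof. ∎

### B.6 Proof of Theorem 5.1

By Lemma 5.2, it suffices to bound the expected deficit without the hard stop.

There are $O(\log T)$ trials, $O(\log T)$ epochs per trial and $O(\log^3T)$ probes per epoch. So Lemmas 5.3(ii) and 5.6, wherever applicable, hold for all probes outside an event of probability $\tilde O(1/T)$. Since $\mathcal D\le2T$, that event contributes $\tilde O(1)$. We analyze the trials on its complement.

**Deficit of a trial.** Suppose epoch $n$ ends without an alarm. Apply (2) to $h=w\cdot\mu_j$, average over $j$, and use (1):
$$V-v'\le A\eta+A\sum_{y\in Y}\sum_k\frac1q\sum_j\big(|\mu_j^k(y)-a^k(y)|-2\varepsilon s(y)\big)^+ .$$
By Lemma 5.6, $n(V-v')^+$ is $\tilde O(\Psi_*)$ in the periodic world and $\tilde O(\Gamma+\delta)$ in the stochastic world.

By the abort rule, each probe of the next epoch has deficit at most $2n(V-v')^++2\Gamma+2$. Step 1 and the probes of the first epoch have length at most $2\Gamma$, and so each has deficit at most $4\Gamma$. A trial therefore has deficit $\tilde O(\Psi_*)$ in the periodic world and $\tilde O(\Gamma+\delta)$ in the stochastic world.

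**Periodic world.** Sum over trials, and add the bound of Lemma 5.3(i) for the final run of Base$(q)$. The total is $\tilde O(\Psi_*)$, as claimed.

**Stochastic world.** We show that a trial with $\Gamma\ge8\delta/\varepsilon$ raises no alarm. In such a trial, $E+2\delta\le\Gamma/8$. Lemma 5.3(ii), applied to the block of length $n/2$ that produced $v$, gives $|v-V|\le\eta/4$. Applied to the probes of epoch $n$, it shows that:

- a probe with $V-V_{y,\pi}\le\eta$ completes;
- a probe that completes has $V-V_{y,\pi}\le3\eta$.

*Step (a).* The probe with $\pi=0$ completes. It yields $|v'-V|\le\eta/8$ and $\min_k\mu^k(\hat x)\ge V-\eta/4$. Hence the function $G$ of Lemma 5.4 satisfies $G(\hat x)\le3\eta$.

*Step (b).* By Lemma 5.4(ii), each query completes at some rate
$$\pi\ge\frac{\eta}{4(K+1)G(y)}\ge\frac{\eta}{2\chi}.$$
By Lemma 5.4(i), this rate satisfies $\pi G(y)\le5\eta$. So there is no alarm, and $G/\chi\le s\le\chi G$ on $Y$.

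*Step (c).* By Lemma 5.6(i), all tests accept, and $|a^k(y)-\mu^k(y)|\le\varepsilon s(y)$. It remains to verify (2) with $w=w^*$.

Given a concave $h$, let $e\le2$ be the maximum in (2). Put $u=\eta+2e$ and $\varphi=V+2\eta-h$. On $Y$,
$$|\varphi-G|=|h-w^*\cdot\mu|\le e+3\varepsilon s\le\tfrac12(u+G).$$
Lemma 5.5 gives
$$h\le V+2\eta+30\chi^2(\eta+2e)\le v'+A(\eta+e).$$
So $Y$ certifies $v'$, and no alarm is raised.

It follows that $\Gamma$ never exceeds $\max\{\Gamma_0,16\delta/\varepsilon\}=\tilde O(R+\delta)$. The trials thus have total deficit $\tilde O(R+\delta)$. Base$(q)$ is reached only if this bound on $\Gamma$ exceeds $\sqrt{qT}$. In that case its expected deficit is also $\tilde O(R+\delta)$, by Lemma 5.3(i). ∎

## C. Supplementary lemmas

**Lemma C.1 ([11], Theorem 1).** *Consider $n\ge2$ rounds of the bandit game on a convex body in $\mathbb R^d$. In each round the player selects a point, and the adversary simultaneously selects a convex loss with values in $[0,1]$, possibly depending on past play. There is an algorithm whose regret against the best fixed point is at most a universal constant times $d^{9.5}\log^{7.5}(n)\sqrt n$, with probability at least $1-1/n$.*

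The bound holds for all prefixes at once, since the adversary may switch to zero losses as soon as it is exceeded.

**Lemma C.2 (Minkowski–Radon).** *Let $\mathcal W$ be a compact convex set of dimension at most $K$, with centroid $w^*$ in its affine hull. Then $w^*+(w^*-w)/K\in\mathcal W$ for every $w\in\mathcal W$. Consequently, an affine function $\alpha\ge0$ on $\mathcal W$ satisfies $\alpha\le(K+1)\alpha(w^*)$ on $\mathcal W$.*
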